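\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,enumerate}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\bR{\mathbb{R}}
\def\bT{\mathbb{T}}
\def\bZ{\mathbb{Z}}
\def\bE{\mathbb{E}}
\def\cA{\mathcal{A}}
\def\cC{\mathcal{C}}
\def\cG{\mathcal{G}}
\def\cK{\mathcal{K}}
\def\cT{\mathcal{T}}
\def\eps{\varepsilon}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\osc}{osc}

\title{Recovering the whole white noise from two local snapshots\\ of the parabolic Anderson model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
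\maketitle

{\footnotesize
\begin{tabular}{l@{} p{350pt}}
\hline\\[-.2em]
\textsc{Abstract}: \ &
We consider the heat equation with multiplicative space-only white noise on the torus of dimension one, two or three, started from a point mass. We prove that a single solution, observed at two times on an arbitrarily small ball around the source, almost surely determines the noise on the entire torus. The diffusivity need not be known. For a positive continuous initial condition the same holds with two arbitrarily small antipodal balls, and the initial condition is determined too. We deduce that the random Hamiltonian, and the solution at every point and time, can be estimated consistently from grid samples of the two snapshots. The proof uses the roughness of the noise to recover time derivatives from the snapshots, and a unique continuation theorem for the wave equation with white noise potential to reach the unobserved region.\\[0.5em]
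\textsc{Keywords:} \ & parabolic Anderson model, space-only noise, identifiability, discrete sampling, passive measurement, unique continuation, boundary control method.\\
\textsc{MSC2020:} \ & Primary 60H15, 35R30; Secondary 60H17, 62M40, 35B60\\[1em]
\hline
\end{tabular}}

\section{Introduction}

Most of the statistical theory of stochastic partial differential equations concerns noise that is renewed at every instant; see \cite{Cia,CH,HT,AR}. A space-only noise is instead a frozen medium, and the solution meets the same realization at all times. Inference for such equations began in \cite{CKL}. Cialenco and Kim \cite{CK} then studied the one-dimensional equation $\partial_tu=\theta u_{xx}+\sigma\xi$, with $\xi$ a spatial white noise, sampled on an interval at finitely many times. Their quadratic variations estimate $\sigma^2/\theta^2$ and do not improve when times are added. Yet they note that a second time reveals $\theta$ if a bounded domain is observed in full. They leave open how to use a second time when no Fourier mode is available, and they propose the study of nonlinear equations. Behind both problems lies one question: \emph{how much information do a few snapshots on a small window contain?}

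We address this question for the parabolic Anderson model
\begin{equation}\label{eq:pam}
\begin{cases}
\partial_tu(t,x)=\theta\Delta u(t,x)+\sigma u(t,x)\xi(x),\quad t>0,\ x\in\bT^d=\bR^d/\bZ^d,\\
u(0,\cdot)=\mu,
\end{cases}
\end{equation}
where $d\in\{1,2,3\}$, $\theta>0$ and $\sigma\neq0$. For $d\geq2$ the equation is singular and is understood after renormalization. Formally, $\log u$ solves the additive equation with the extra term $\theta|\nabla\log u|^2$. We fix $0<t_1<t_2$ and an open set $O\subset\bT^d$, and observe one realization of
\begin{equation}\label{eq:data}
u(t_1,\cdot)|_O,\qquad u(t_2,\cdot)|_O .
\end{equation}
The initial measure $\mu$ is deterministic, and we work in either of two settings.
\begin{itemize}
\item[(A)] \emph{Point source:} $\mu$ is the Dirac mass at a known point of $O$.
\item[(B)] \emph{Unknown initial state:} $\mu$ has an unknown, continuous, strictly positive density, and $O$ contains two antipodal points $x_*$ and $x^*=x_*+(\frac12,\dots,\frac12)$.
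\end{itemize}
In both settings the volume of $O$ can be arbitrarily small. We prove that \emph{the data \eqref{eq:data} determine $\theta$, $\sigma^2$, $\mu$ and the realization of the potential on all of $\bT^d$}, although the noise outside $O$ is independent of the noise inside.

For the linear additive equation, $u(t_2)-u(t_1)$ is real analytic in $x$ and can be continued out of the window. No such continuation is available for \eqref{eq:pam}. Here the noise is an unknown coefficient, and recovering it is a nonlinear inverse problem with a single passive measurement. The closest result we know is due to Feizmohammadi and Krupchyk \cite[Theorem~1.20]{FK}, building on \cite{FKU}. They determine a generic smooth potential and initial state on a closed manifold from the solution on $(0,\eps)\times O$. Their diffusivity is known, and $O$ satisfies an antipodal condition and a geometric control or observability condition. We use two instants in place of a time interval, the diffusivity is unknown, and the potential is a distribution. White noise also appears in passive imaging \cite{HLOS}, but as a source observed over unbounded time.

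Our \textbf{main contributions} are the following. \textbf{First}, Theorem~\ref{th:main} shows that almost surely no other diffusivity, Hamiltonian and initial state from a large deterministic class can produce the data \eqref{eq:data}. \textbf{Second}, Theorem~\ref{th:est} gives strongly consistent estimators of these objects from grid samples. \textbf{Third}, Theorem~\ref{th:noise} shows that the data generate the same $\sigma$-field as the entire white noise.

The proof has three ingredients. The first is local: the roughness of the noise forces two solutions that agree on $O$ at two times to agree there at all times. This idea is related to the ``true roughness'' of rough path theory \cite{HPi,FS}. The second is unique continuation for the wave equation with white noise potential, which we prove using Tataru's weight \cite{Tat,Hor}. Elliptic unique continuation was proved for the Anderson Hamiltonian with $d\leq2$ in \cite{Moe}, and for scalar $C^{1/2}$ conductivities in \cite{Half}; see also \cite{Jez}. For $d=3$ our conductivity just fails to be $C^{1/2}$, and we compensate by averaging its oscillation along segments. The third ingredient is an almost sure lower bound on the spectral coefficients of $\mu$. With these in hand we apply Belishev's boundary control method \cite{Bel,KKL}, together with the antipodal argument of \cite{FKU,FK} in setting (B).

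Section~\ref{sec:an} states the analytical results, Section~\ref{sec:stat} proves the three theorems, and Section~\ref{sec:end} discusses their limits. The longer proofs are in the appendix.

\section{Analytical properties of the solution}\label{sec:an}

We identify functions on $\bT^d$ with periodic functions, and write $\|\cdot\|$ for the $L^2$ norm. Put
\[
b=\sigma/\theta,\qquad \alpha=2-d/2,\qquad \beta=9/10\ \text{ if }d\leq2,\qquad \beta=9/20\ \text{ if }d=3.
\]
Then $\beta<\alpha<2\beta<1+\beta$. For $\varphi\in C_c^\infty(\bR^d)$ we set $\ip{f}{\varphi}_{x,r}=\int f(x+rz)\varphi(z)\,dz$.

\subsection{Operators in divergence form}

For $h\in C(\bT^d)$ and $p\in L^2(\bT^d)$, let
\[
L_hw=e^{-2h}\dv(e^{2h}\nabla w),\qquad H_{h,p}f=e^hL_h(e^{-h}f)+pf .
\]
Precisely, $H_{h,p}$ is the self-adjoint operator on $L^2(\bT^d)$ with quadratic form $e^hw\mapsto\int e^{2h}(pw^2-|\nabla w|^2)$, $w\in H^1$. For smooth $h$ it equals $\Delta+p-\Delta h-|\nabla h|^2$. We use four standard facts about $H=H_{h,p}$, in which $p$ is bounded unless stated otherwise.

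\begin{enumerate}[(E1)]
\item Since $d\leq3$, we have $\|e^{-h}f\|_{C^\kappa}\leq C(\|f\|+\|Hf\|)$, with $\kappa,C>0$ depending only on bounds for $h$ and $p$. The corresponding interior estimate also holds. If $h\in C^\beta$, $w\in H^1_{\rm loc}$ and $L_hw$ is locally bounded on an open set, then $w\in C^{1,\beta}_{\rm loc}$ there. See \cite[Theorem~8.24, Corollary~8.36]{GT}.

\item There is an orthonormal eigenbasis $\phi_k$ with eigenvalues $\lambda_1>\lambda_2\geq\cdots$, where $\phi_1>0$ and $\lambda_1-\lambda_k\asymp k^{2/d}$ for $k\geq2$. For a finite positive measure $\mu\neq0$, the function
\begin{equation}\label{eq:series}
e^{sH}\mu=\sum_ke^{s\lambda_k}\mu_k\phi_k,\qquad \mu_k:=\int\phi_k\,d\mu,
\end{equation}
is strictly positive and tends weakly to $\mu$ as $s\downarrow0$; see \cite{Dav}. By (E1), it is analytic in $s>0$ with values in $C(\bT^d)$.

\item If $h_n\to h$ uniformly and $p_n\to p$ in $L^2$, then $H_n=H_{h_n,p_n}\to H$ in the norm resolvent sense, because the forms converge in norm on $H^1$. Here $p$ may be unbounded. If the $p_n$ are uniformly bounded, $s_n\to s>0$ and $\mu^n\to\mu$ weakly, then (E1) and duality give $e^{s_nH_n}\mu^n\to e^{sH}\mu$ uniformly.

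\item If $a\in D(H)$ is strictly positive and $Ha$ is bounded, then $H=H_{\log a,\,Ha/a}$. Indeed, $\dv(a^2\nabla(f/a))=aHf-fHa$ for $f\in D(H)$, and both operators are self-adjoint.
\end{enumerate}

Let $\omega_r(x)=\osc_{B(x,r)}h$. We define a seminorm by
\begin{equation}\label{eq:seminorm}
[h]^2=\sup\Big\{\frac1{r|\Gamma|}\int_\Gamma\omega_r^2\ :\ 0<r\leq1,\ \Gamma\text{ a line segment of length }|\Gamma|\geq r^{9/10}\Big\}.
\end{equation}
It is finite on $C^{1/2}$ and lower semicontinuous under uniform convergence. Since $\omega_{2r}\geq\omega_r(x)$ on $B(x,r)$, a segment of length $(2r)^{9/10}$ starting at $x$ gives
\begin{equation}\label{eq:holder}
\omega_r(x)\leq C[h]\,r^{9/20},\qquad r\leq1/2.
\end{equation}
We call $H$ \emph{admissible} if $H=H_{h,\lambda}$ with $[h]<\infty$, $\int h=0$ and $\lambda\in\bR$ constant. Then $\lambda=\lambda_1$ and $e^h$ is a multiple of $\phi_1$, so $H$ determines $(h,\lambda)$. By (E4), every operator $\Delta+V$ with bounded $V$ is admissible.

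We call $h\in C^\beta$ \emph{rough} if, for all $x$ in a dense set and every symmetric matrix $A\neq0$, there is $\varphi\in C_c^\infty(\bR^d)$ such that
\[
\limsup_{r\to0}r^{-\alpha}\big|\ip{h}{A:\nabla^2\varphi}_{x,r}\big|>0 .
\]
Adding a $C^{1,\beta}$ function preserves roughness.

\subsection{The Anderson Hamiltonian}

Let $\xi_\eps$ be a mollification of $\xi$, and let $c_\eps$ be the renormalization constants of Theorem~\ref{th:known}.

\begin{proposition}\label{pr:H}
There are a sequence $\eps_n\to0$ and a random operator $H$ such that, almost surely:
\begin{enumerate}[(i)]
\item for every $f\in L^2$, $\Delta+b(\xi+f)_{\eps_n}-c_{\eps_n}\to H+bf$ in the norm resolvent sense;
\item $H=H_{h,\lambda}$ is admissible and $h$ is rough;
\item for every $\chi\in C_c^\infty(\bR^d)$ with $\int\chi=0$, uniformly in $x$ as $r\to0$,
\begin{equation}\label{eq:blow}
r^{-\alpha}\ip{h}{\Delta\chi}_{x,r}=-b\,r^{-d/2}\ip{\xi}{\chi((\cdot-x)/r)}+o(1).
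\end{equation}
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{ap:H}. The operator $H$ is the Anderson Hamiltonian of \cite{AC,Lab}, and the solution of \eqref{eq:pam} is
\[
u(t)=e^{\theta tH}\mu .
\]
By (E1), $\log u(t)-h\in C^{1,\beta}$. Hence $\log u(t)$ is also rough and satisfies \eqref{eq:blow}. We regard $H$ as a Borel function of the noise, defined wherever the limit in (i) exists. For almost every $\xi$ we then have
\begin{equation}\label{eq:shift}
H(\xi+f)=H(\xi)+bf\qquad\text{for all }f\in L^2 .
\end{equation}

\subsection{Unique continuation and spectral coefficients}

The next theorem is deterministic. It is proved in Appendix~\ref{ap:ucp}.

\begin{theorem}\label{th:ucp}
Let $[h]<\infty$, and let $w\in H^1$ be a weak solution of $e^{2h}\partial_t^2w=\dv(e^{2h}\nabla w)$ near a point $X^0\in\bR^{1+d}$. Let $\Sigma$ be a $C^2$ function with $\Sigma(X^0)=0$ and $|\nabla_x\Sigma(X^0)|>|\partial_t\Sigma(X^0)|$. If $w=0$ on $\{\Sigma>0\}$, then $w=0$ near $X^0$.
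\end{theorem}

For admissible $H=H_{h,\lambda}$, put $\cC(t)=\cos(t\sqrt{\lambda-H})$. The usual energy estimate, with weight $e^{2h}$, shows that $\cC(t)$ enlarges supports by at most $|t|$.

\begin{corollary}\label{co:cone}
Let $H$ be admissible, $f\in L^2$ and $\eps,T>0$. If $\cC(t)f=0$ on $B(x,\eps)$ for $|t|<T$, then $f=0$ on $B(x,T)$. In particular, no eigenfunction of $H$ vanishes on a ball.
\end{corollary}

\begin{proof}
The function $w(t)=e^{-h}\int_0^t\cC(s)f\,ds$ is an $H^1_{\rm loc}(\bR^{1+d})$ solution which vanishes on $(-T,T)\times B(x,\eps)$. Suppose that its support meets the double cone $\{|t|+|y-x|<T\}$. For small $\delta>0$, the function
\[
\Theta(t,y)=(1+\delta)|y-x|+\sqrt{t^2+\delta^2}
\]
then attains a minimum $\Theta_0<T$ on that support. At a minimum point $|t|<T$, so $y\neq x$, and $|\nabla_y\Theta|>1>|\partial_t\Theta|$. Theorem~\ref{th:ucp} with $\Sigma=\Theta_0-\Theta$ gives a contradiction. Thus $f=e^h\partial_tw(0)$ vanishes on $B(x,T)$.
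\end{proof}

The last result of this section says that the initial state excites every mode. It is proved in Appendix~\ref{ap:spec}.

\begin{proposition}\label{pr:spec}
Assume (A) or (B). Almost surely, all eigenvalues of the Anderson Hamiltonian are simple and $\mu_k\neq0$ for all $k$. Under (B), there is almost surely an $m$ such that $|\mu_k|\geq k^{-m}$ for all large $k$.
\end{proposition}

\section{Statistical analysis}\label{sec:stat}

A \emph{model} is a triple $(\wt\theta,\wt H,\wt\mu)$, where $\wt\theta>0$, $\wt H$ is admissible and $\wt\mu\neq0$ is a finite positive measure. In setting (A) we require $\wt\mu=\mu$. The solution of the model is $\wt u(t)=e^{\wt\theta t\wt H}\wt\mu$. Nothing else is assumed about a model; in particular it may depend on the data. Throughout this section we assume (A) or (B), and work on the event of probability one given by Propositions~\ref{pr:H} and~\ref{pr:spec}.

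\subsection{From two snapshots to all times}

Fix a ball $U\subset O$, and let $h_1=\log u(t_1)$ and $L=L_{h_1}$. Put
\[
\cA=\{w\in H^1_{\rm loc}(U): Lw\in C(U)\}.
\]
By (E1), $\cA\subset C^{1,\beta}_{\rm loc}(U)$. The identity $L(qw)=qLw+wLq+2\nabla q\cdot\nabla w$ shows that $\cA$ is an algebra. The key point is that the last term of this identity is as irregular as $h_1$, unless it vanishes for a trivial reason.

\begin{lemma}\label{le:rough}
If $q$, $w$, $Lq$, $Lw$ and $\nabla q\cdot\nabla w$ all belong to $\cA$, then $|\nabla q|\,|\nabla w|=0$ on $U$.
\end{lemma}

\begin{proof}
Fix $x\in U$ in the dense set from the definition of roughness, and let $\gamma=e^{2(h_1-h_1(x))}$. Test the equation $\dv(\gamma\nabla w)=\gamma Lw$ against $(\partial_i\varphi)((\cdot-x)/r)$. Since $\gamma Lw\in C^\beta_{\rm loc}$ and $\int\partial_i\varphi=0$,
\[
\sum_j\ip{\gamma\,\partial_jw}{\partial_i\partial_j\varphi}_{x,r}=-r\ip{\gamma Lw}{\partial_i\varphi}_{x,r}=O(r^{1+\beta}).
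\]
At distance $O(r)$ from $x$ we have $\gamma\,\partial_jw=\partial_jw+2(h_1-h_1(x))\partial_jw(x)+O(r^{2\beta})$. Integration by parts gives $\sum_j\ip{\partial_jw}{\partial_i\partial_j\varphi}_{x,r}=\ip{\partial_iw}{\Delta\varphi}_{x,r}$. Therefore
\[
\ip{\partial_iw}{\Delta\varphi}_{x,r}=-2\sum_j\partial_jw(x)\ip{h_1}{\partial_i\partial_j\varphi}_{x,r}+O(r^{2\beta}),
\]
and the same holds for $q$. Up to a constant and an error $O(r^{2\beta})$, the product $\nabla q\cdot\nabla w$ equals $\nabla q(x)\cdot\nabla w+\nabla w(x)\cdot\nabla q$. If $A$ is the symmetric part of $\nabla q(x)\otimes\nabla w(x)$, we obtain
\[
\ip{\nabla q\cdot\nabla w}{\Delta\varphi}_{x,r}=-4\ip{h_1}{A:\nabla^2\varphi}_{x,r}+O(r^{2\beta}).
\]
The left side is $O(r^{1+\beta})$, because $\nabla q\cdot\nabla w\in C^{1,\beta}_{\rm loc}$. As $2\beta>\alpha$ and $\varphi$ is arbitrary, roughness forces $A=0$. Thus one of the two gradients vanishes at $x$, and the claim follows by continuity.
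\end{proof}

\begin{proposition}\label{pr:local}
If a model satisfies $\wt u(t_j)=u(t_j)$ on $U$ for $j=1,2$, then $\wt\theta=\theta$ and $\wt u=u$ on $(0,\infty)\times U$.
\end{proposition}

\begin{proof}
Let $a=u(t_1)$. On $U$, define
\[
v_k=H^ku(t_1)/a,\qquad w_k=H^ku(t_2)/a,\qquad p=v_1,
\]
and define $\wt v_k,\wt w_k,\wt p$ in the same way from the model. By (E4), on $U$ the operators $a^{-1}Ha$ and $a^{-1}\wt Ha$ act as $L+p$ and $L+\wt p$. All the functions just defined are continuous, and hence they all belong to $\cA$.

Set $q=\wt p-p$ and $w=w_0=\wt w_0$. The identities $Lp=v_2-p^2$, $L\wt p=\wt v_2-\wt p^{\,2}$ and $Lw=w_1-pw$ show that $Lq,Lw\in\cA$. Moreover $\wt w_1=w_1+qw$, so
\[
\wt w_2=(L+\wt p)\wt w_1=w_2+qw_1+\wt pqw+qLw+wLq+2\nabla q\cdot\nabla w .
\]
Hence $\nabla q\cdot\nabla w\in\cA$, and Lemma~\ref{le:rough} gives $|\nabla q||\nabla w|=0$.

Let $\delta=t_2-t_1$. Suppose that $w$ equals a constant $c_0$ on some ball. Then $H^ku(t_2)=c_0H^ku(t_1)$ there for all $k$. By analyticity, $u(t_2+s)=c_0u(t_1+s)$ there for all $s\geq0$. Neither $\mu_1\phi_1$ nor $\mu_2\phi_2$ vanishes on the ball. Comparing coefficients in \eqref{eq:series} gives $e^{\theta\delta\lambda_1}=c_0=e^{\theta\delta\lambda_2}$, which is false. Thus $\nabla w\neq0$ on a dense subset of $U$, and $q$ equals a constant $c$.

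It follows that $\wt H^k\wt u(t_j)=(H+c)^ku(t_j)$ on $U$ for all $k$. By analyticity,
\begin{equation}\label{eq:timechange}
\wt u(t_j+s)=e^{c\wt\theta s}\,u(t_j+s\wt\theta/\theta)\quad\text{on }U,\qquad s\geq0,\ j=1,2.
\end{equation}
This gives two expressions for $\wt u(t_2+s)$. Comparing their coefficients as above, we get $(c+\lambda_k)\wt\theta\delta=\lambda_k\theta\delta$ for $k=1,2$. So $\wt\theta=\theta$ and $c=0$. The conclusion follows from \eqref{eq:timechange} and analyticity.
\end{proof}

\subsection{From the window to the torus}

We can now prove the main result.

\begin{theorem}\label{th:main}
Let $d\leq3$, and assume (A) or (B). Almost surely, $(\theta,H,\mu)$ is the only model whose solution agrees with $u$ on $\{t_1,t_2\}\times O$.
\end{theorem}

\begin{proof}
Let $(\wt\theta,\wt H,\wt\mu)$ be such a model. By Proposition~\ref{pr:local}, $\wt\theta=\theta$ and $\wt u=u$ on $(0,\infty)\times O$. We compare the two series \eqref{eq:series} on $O$. Their leading coefficients are positive, so $H$ and $\wt H$ have the same top eigenvalue $\lambda$. Let $\wt\Pi_k\wt\mu$ be the component of $\wt\mu$ in $\ker(\wt H-\lambda_k)$, and put $\psi_k=\wt\Pi_k\wt\mu/\mu_k$. Since the $\lambda_k$ are distinct, the $\psi_k$ are orthogonal, and
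\begin{equation}\label{eq:match}
\wt H\psi_k=\lambda_k\psi_k,\qquad \psi_k=\phi_k\ \text{ on }O .
\end{equation}

\smallskip\noindent\textit{Step 1: $\|\psi_k\|=1$ for all $k$.}
Under (A), $\wt\mu=\mu$ is supported in $O$, so
\[
\mu_k^2\|\psi_k\|^2=\int\wt\Pi_k\mu\,d\mu=\mu_k\int\phi_k\,d\mu=\mu_k^2 .
\]

Assume (B). By (E1) and duality, $\|\wt\Pi_k\wt\mu\|\leq C(1+|\lambda_k|)$. Proposition~\ref{pr:spec} therefore shows that $\|\psi_k\|$ grows at most polynomially. The point $x^*$ is the unique point at maximal distance $D=\sqrt d/2$ from $x_*$. Choose $\eps$ so small that $O$ contains both $B(x_*,\eps)$ and the complement of $B(x_*,D-2\eps)$. Let
\[
f=\int\eta(t)\,\cC(t)f_0\,dt,\qquad \eta\in C_c^\infty(-\eps/2,\eps/2),\quad f_0\in L^2(B(x^*,\eps/2)).
\]
Then $f$ is supported in $B(x^*,\eps)$, and $\ip{f}{\phi_j}$ decays faster than any power of $j$. Hence $\wt f=\sum_j\ip{f}{\phi_j}\psi_j$ converges in $L^2$. By \eqref{eq:match}, $\wt\cC(t)\wt f=\cC(t)f$ on $O$ for all $t$.

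The right side vanishes on $B(x_*,\eps)$ for $|t|<D-2\eps$. Corollary~\ref{co:cone}, applied to $\wt H$, shows that $\wt f$ vanishes outside $O$. Since $\wt f=f$ on $O$, we get $\wt f=f$. Pairing with $\psi_k$ gives
\[
\ip{f}{\phi_k}\|\psi_k\|^2=\ip{f}{\psi_k}=\ip{f}{\phi_k}.
\]
As $\phi_k$ does not vanish on $B(x^*,\eps/2)$, we can choose $\eta$ and $f_0$ with $\ip{f}{\phi_k}\neq0$. This completes the step.

\smallskip\noindent\textit{Step 2: $\psi_k=\phi_k$ everywhere.}
Define an isometry $W$ of $L^2(\bT^d)$ by $W\phi_k=\psi_k$. Then $W\cC(t)=\wt\cC(t)W$. For $f\in L^2(O)$, \eqref{eq:match} gives $\ip{Wf}{f}=\|f\|^2$, so $Wf=f$.

For $B(x,\eps)\subset O$ and $T>0$, let $R_\eps$ be the closed span of the functions $\cC(t)f$ with $|t|<T$ and $f\in L^2(B(x,\eps))$. Define $\wt R_\eps$ likewise, so that $WR_\eps=\wt R_\eps$. Corollary~\ref{co:cone}, applied to the elements of $R_\eps^\perp$, and finite speed of propagation give
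\[
L^2(B(x,T))\subset R_\eps\subset L^2(B(x,T+\eps)).
\]
The same holds for $\wt R_\eps$. Intersecting over $\eps$, we find that $W$ maps $L^2(B(x,T))$ onto itself. Taking $T$ large shows that $W$ is unitary. Consequently $W$ commutes with multiplication by $1_{B(x,T)}$ for all $x\in O$ and $T>0$.

These balls separate points. Indeed, for almost every $x$ the gradient of $\frac12\operatorname{dist}(x,y)^2$ equals $x-y$ modulo $\bZ^d$, so $\operatorname{dist}(\cdot,y)|_O$ determines $y$. The countably many balls with rational centres in $O$ and rational radii also separate points, and hence generate the Borel $\sigma$-field. Thus $W$ commutes with all multiplication operators, and is multiplication by a function with values $\pm1$. Both $\phi_1$ and $W\phi_1=\psi_1$ are positive ground states, so $W$ is the identity. Therefore $\wt H=H$ and $\wt u=u$ everywhere. Letting $t\downarrow0$ gives $\wt\mu=\mu$.
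\end{proof}

\begin{remark}
The exceptional event does not depend on $O$, $t_1$ or $t_2$. Under (B) the theorem is false with one snapshot, even if $O=\bT^d$. The operator $H_{\log u(t_1),0}$ is admissible and has $u(t_1)$ as a stationary solution, for every diffusivity.
\end{remark}

\subsection{Discrete observations}

Suppose now that $u$ is observed only on the grid
\[
\Upsilon_N=\{t_1,t_2\}\times(O\cap N^{-1}\bZ^d).
\]
Let $\cK_n$ be the set of models $(\wt\theta,H_{\wt h,\wt\lambda},\wt\mu)$ with
\[
\wt\theta\in[1/n,n],\qquad \wt\mu(\bT^d)\in[1/n,n],\qquad |\wt\lambda|\leq n,\qquad[\wt h]\leq n .
\]
We use uniform convergence for $\wt h$ and weak convergence for $\wt\mu$. By \eqref{eq:holder}, $\cK_n$ is compact and metrizable. By (E3), the map sending a model to its values on $\Upsilon_N$ is continuous on $\cK_n$, so it has a Borel right inverse on its range. Take the least $n$ for which the observations lie in this range, and apply that inverse. This defines an estimator
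\[
(\wh\theta_N,\wh H_N,\wh\mu_N),\qquad \wh H_N=H_{\wh h_N,\wh\lambda_N},
\]
whose solution we denote by $\wh u_N$.

For $\sigma^2$ we use a smoothed quadratic variation, in the spirit of \cite{CK}. Fix $\chi\in C_c^\infty(B(0,1))$ with $\int\chi=0$ and $\|\chi\|=1$. Let $y_N$ be the nearest-point interpolation of the observed values of $\log u(t_1)$, and let $r=N^{-1/5}$. Let $\mathcal X_N$ be the centres of a maximal family of disjoint balls of radius $r$ inside a fixed ball whose closure lies in $O$. For large $N$, put
\[
\wh\sigma_N^2=\frac{\wh\theta_N^{\,2}}{|\mathcal X_N|}\sum_{x\in \mathcal X_N}r^{-2\alpha}\ip{y_N}{\Delta\chi}_{x,r}^2 .
\]
None of these estimators involves the unknown parameters.

\begin{theorem}\label{th:est}
Assume (A) or (B). Almost surely, as $N\to\infty$:
\begin{enumerate}[(i)]
\item $\wh\theta_N\to\theta$, $\wh\sigma_N^2\to\sigma^2$, and $\wh\mu_N\to\mu$ weakly;
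\item $\wh\lambda_N\to\lambda$, $\wh h_N\to h$ uniformly on $\bT^d$, and $\wh H_N\to H$ in the norm resolvent sense;
\item $\wh u_N(t)\to u(t)$ uniformly on $\bT^d$, for every $t>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
The true model belongs to $\cK_n$ for some random $n$, and then so do all the estimated models. By (E3), the solution of any limit point agrees with $u$ on $\{t_1,t_2\}\times O$. By Theorem~\ref{th:main}, the true model is the only limit point. Together with (E3), this proves all claims except the one about $\wh\sigma_N^2$.

Replacing $y_N$ by $\log u(t_1)$ changes $r^{-\alpha}\ip{y_N}{\Delta\chi}_{x,r}$ by $O(N^{\alpha/5-\beta})=o(1)$. By \eqref{eq:blow}, these quantities are, up to a uniform $o(1)$, independent $\mathcal N(0,b^2)$ variables indexed by $x\in \mathcal X_N$. Since $|\mathcal X_N|\geq cN^{1/5}$, the chi-square tail bound and the Borel--Cantelli lemma give $\wh\sigma_N^2\to\theta^2b^2=\sigma^2$.
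\end{proof}

\subsection{Recovery of the noise}

Formally, $b\xi=\lambda-\Delta h-|\nabla h|^2$. For $d\geq2$ the last term is undefined, so passing from $H$ to $\xi$ requires an argument. Let $\Lambda_B(H)$ be the top Dirichlet eigenvalue of $H$ on a ball $B$, that is, the supremum of its form over unit vectors vanishing outside $B$. The following lemma is proved in Appendix~\ref{ap:noise}.

\begin{lemma}\label{le:noise}
For each $g\in C(\bT^d)$ there are deterministic numbers $m_r$ such that
\[
\int_{\bT^d}g(x)\,\Lambda_{B(x,r)}(H)\,dx-m_r\longrightarrow b\ip{\xi}{g}\quad\text{in probability, as }r\to0 .
\]
\end{lemma}

\begin{theorem}\label{th:noise}
Assume (A) or (B). For every $\theta>0$ and $\sigma\neq0$, the two snapshots \eqref{eq:data} and the white noise on $\bT^d$ generate the same $\sigma$-field, up to null sets.
\end{theorem}

\begin{proof}
The snapshots are functions of $\xi$. Conversely, by Theorem~\ref{th:est}, $H$ is measurable with respect to the completed $\sigma$-field of the snapshots. By Lemma~\ref{le:noise}, so is every $\ip{\xi}{g}$.
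\end{proof}

\section{Concluding remarks}\label{sec:end}

In \cite{CK}, a second observation time does not reduce the asymptotic variance of the quadratic variation estimators. For \eqref{eq:pam}, two times already carry all the information there is. Under (A) the window can be shrunk at will, so even the germs of $u(t_1)$ and $u(t_2)$ at the source generate the $\sigma$-field of the whole noise.

Our results concern exact observations. We prove no rate of convergence, and the estimators of Theorem~\ref{th:est} are not meant as algorithms. The proof uses analytic continuation and unique continuation, so we expect slow rates far from the window.

Two questions remain. The geometric conditions in (A) and (B) are used only to normalize the eigenfunctions in Step~1 of Theorem~\ref{th:main}, and we do not know whether they can be removed. The proof also relies on a simple discrete spectrum, so it does not cover $\bR^d$.

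\appendix
\section{Appendix}

We give the deferred proofs in the order of the statements. Some known results are collected in Appendix~\ref{ap:aux}.

\subsection{Proof of Proposition~\ref{pr:H}}\label{ap:H}

\noindent\textit{Step 1: the operator.}
Let $v_\eps$, $v$ and $Z$ be as in Theorem~\ref{th:known}. Choose $\eps_n$ so that $v_n=v_{\eps_n}$ converges almost surely, and let $H_n=\Delta+b\xi_{\eps_n}-c_{\eps_n}$. There is a random $s_0\in(0,1]$ such that $v\geq1/2$ up to time $s_0$. Put $a_n=\int_0^{s_0}v_n(s)\,ds$. Then
\[
H_n=H_{h_n,p_n},\qquad h_n=\log a_n,\qquad p_n=(v_n(s_0)-1)/a_n,
\]
and both $h_n$ and $p_n$ converge uniformly. Since $f_{\eps_n}\to f$ in $L^2$, (E3) proves (i). It also gives $v(1)=e^H1>0$.

\smallskip\noindent\textit{Step 2: the expansion and roughness.}
Almost surely $Z\in C^\beta$. The affine functions in \eqref{eq:expansion} have uniformly bounded coefficients, since the other terms are bounded. So $v(1)\in C^\beta$. By (E4) and (E1), $\phi_1/v(1)\in C^{1,\beta}$. By (E4) again, $H=H_{h,\lambda}$ with $h=\log\phi_1-\int\log\phi_1$ and $\lambda=\lambda_1$. Taking logarithms in \eqref{eq:expansion} and using $2\beta>\alpha$, we get
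\begin{equation}\label{eq:hexp}
h(y)=\ell'_x(y)+bZ(y)+O(|y-x|^{\alpha+\eta'})
\end{equation}
uniformly, with $\ell'_x$ affine and $\eta'>0$. Pairing with $\Delta\chi$ and using the equation for $Z$ gives (iii).

Take $0\neq\zeta\in C_c^\infty(\{1<|z|<2\})$ and a rational point $x$. Apply (iii) with $\chi=\partial_i\partial_j\zeta$ and $r=2^{-n}$. The main terms form independent, identically distributed Gaussian symmetric matrices $M_n$. For symmetric $A\neq0$, the variance of $A:M_n$ is $b^2\|A:\nabla^2\zeta\|^2>0$. By the law of large numbers for $M_n\otimes M_n$, almost surely there is no $A\neq0$ with $A:M_n\to0$. Hence $h$ is rough, with $\varphi=\Delta\zeta$.

\smallskip\noindent\textit{Step 3: admissibility.}
For $d\leq2$ we have $h\in C^{1/2}$. For $d=3$, \eqref{eq:hexp} gives $h-bZ\in C^{1/2}$, so it suffices to prove $[Z]<\infty$. For small $r$ and a segment $\Gamma$ of length at most $1/2$, consider the seminorm
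\[
F(f)=\Big(\frac1{r|\Gamma|}\int_\Gamma(\osc_{B(x,2r)}f)^2\,dx\Big)^{1/2}.
\]
Since $\bE|Z(x)-Z(y)|^2\leq C|x-y|$, Dudley's bound gives $\bE F(Z)^2\leq C$.

The Cameron--Martin space of $Z$ embeds in $H^2\subset W^{1,6}$. Morrey's inequality gives $\osc_{B(x,2r)}f\leq Cr^{1/2}\|\nabla f\|_{L^6(B(x,2r))}$. A given point lies in $B(x,2r)$ only for $x$ in a part of $\Gamma$ of length at most $4r$. By H\"older's inequality,
\[
F(f)^2\leq C\Big(\frac1{|\Gamma|}\int_\Gamma\|\nabla f\|^6_{L^6(B(x,2r))}\,dx\Big)^{1/3}\leq C(r/|\Gamma|)^{1/3}\|f\|_{H^2}^2 .
\]
By Theorem~\ref{th:gauss}, for a fixed constant $C_1$ the event $F(Z)>C_1$ has probability at most $\exp(-c(|\Gamma|/r)^{1/3})$.

Restrict to $r=2^{-n}$ and to segments with endpoints in $r\bZ^3$ and $|\Gamma|\geq r^{19/20}$. Modulo $\bZ^3$ there are $O(r^{-6})$ of them. By the Borel--Cantelli lemma, $F(Z)\leq C_1$ for all of them once $n$ is large. For a small radius $r'$ in \eqref{eq:seminorm}, cut the segment into pieces with lengths between $(r')^{9/10}$ and $2(r')^{9/10}$. Choose a dyadic $r\in[r',2r')$ and move the endpoints of each piece to the nearest points of $r\bZ^3$. Every point moves by less than $r$, so its ball of radius $r'$ lies in the corresponding ball of radius $2r$. This bounds the averages in \eqref{eq:seminorm} for small radii. The other radii are controlled by $\sup|Z|$. \qed

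\subsection{Proof of Theorem~\ref{th:ucp}}\label{ap:ucp}

Write $X=(t,x)$, $\partial_0=\partial_t$ and $m=\operatorname{diag}(m_0,\dots,m_d)=\operatorname{diag}(-1,1,\dots,1)$. In this proof $\nabla$ and the balls $B_R$ refer to all $1+d$ variables. Let $\mathsf n$ be the unit vector along $\nabla\Sigma(X^0)$, so that $\mathsf n\cdot m\mathsf n>0$.

Replace $w$ and $h$ by their compositions with $X\mapsto X^0+\varrho X$, where $\varrho>0$ is small and will be fixed in Step~4. The symbol $[h]$ still denotes the seminorm of the original function. Then
\[
\sum_jm_j\partial_j(e^{2h}\partial_jw)=0\ \text{ in }B_1,\qquad \operatorname{supp}w\cap B_1\subset\{\mathsf n\cdot X\leq|X|^2/4\}.
\]
Constants denoted by $C$ do not depend on $\varrho$, nor on the parameters $\tau,K,\delta$ below.

\smallskip\noindent\textit{Step 1: an estimate with constant coefficients.}
This step is Tataru's computation \cite{Tat}; we keep one extra term. Let
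\[
\psi(X)=\mathsf n\cdot X+\tfrac\nu2(\mathsf n\cdot X)^2-\tfrac12|X|^2,\qquad \psi_j=\partial_j\psi,\qquad\Phi=\nabla^2\psi=\nu\,\mathsf n\otimes\mathsf n-I,
\]
with $\nu\geq1$ so large that $\Phi(m\mathsf n,m\mathsf n)>10$. For $\eps>0$ and large $\tau$, let $Q=e^{\eps\partial_t^2/(2\tau)}e^{\tau\psi}$. Since $e^{\eps\partial_t^2/(2\tau)}t=(t+\eps\tau^{-1}\partial_t)e^{\eps\partial_t^2/(2\tau)}$, we have
\[
Q\partial_j=D_jQ,\qquad D_j=Y_j-\tau\psi_j,\qquad Y_j=\partial_j-\eps\Phi_{j0}\partial_t .
\]
The matrix $\Psi_{jk}=Y_j\psi_k=\Phi_{jk}-\eps\Phi_{j0}\Phi_{k0}$ is symmetric. Fix $\eps$ and $R\leq1/(5\nu)$ so small that, on $B_{5R}$,
\[
\Psi\geq-2I,\qquad\Psi(m\nabla\psi,m\nabla\psi)\geq10,\qquad|\nabla\psi|^2\leq2,\qquad|\nabla_x\psi|\geq1/2 .
\]

Let $P=\sum_jm_jD_j^2$, and introduce the vector field $\cT=\sum_jm_j\psi_jY_j$. Its coefficients are affine and its spatial part is $\nabla_x\psi$. The symmetric and antisymmetric parts of $P$ are
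\[
P_s=\sum_jm_j(Y_j^2+\tau^2\psi_j^2),\qquad P_a=-2\tau\cT-\tau\sum_jm_j\Psi_{jj}.
\]
For $f\in C_c^\infty(B_{4R})$, computing $[P_s,P_a]$ gives
\[
\|Pf\|^2=\|P_sf\|^2+\|P_af\|^2+4\tau\int\Psi(mYf,mYf)+4\tau^3\int\Psi(m\nabla\psi,m\nabla\psi)f^2 .
\]
The last two terms are at least $40\tau^3\|f\|^2-8\tau\|Yf\|^2$. As $Y_0$ is a multiple of $\partial_t$,
\[
\|Yf\|^2=\sum_jm_j\|Y_jf\|^2+2\|Y_0f\|^2\leq\|P_sf\|\|f\|+2\tau^2\|f\|^2+C\|\partial_tf\|^2 .
\]
Using $8\tau\|P_sf\|\|f\|\leq\|P_sf\|^2+16\tau^2\|f\|^2$, we conclude that for large $\tau$
\begin{equation}\label{eq:carl}
\tau^{3/2}\|f\|+\tau\|\cT f\|\leq C\big(\|Pf\|+\tau^{1/2}\|\partial_tf\|\big).
\end{equation}

\smallskip\noindent\textit{Step 2: the conjugated equation.}
On $\operatorname{supp}w\cap B_R$ we have $\psi\leq-|X|^2/8$. Take $\chi\in C_c^\infty(B_R)$ equal to one on $B_{R/2}$, and $\chi_1\in C_c^\infty(-2R,2R)$ equal to one on $[-3R/2,3R/2]$. Put
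\[
g=\chi w,\qquad v=\chi_1(t)Qg,\qquad \mathbf v=(\tau v,\nabla v).
\]
Then $v$ is supported in $B_{3R}$. Let $\|f\|_+^2=\tau^2\|f\|^2+\|\nabla f\|^2$, let $\|\cdot\|_-$ be the dual norm, and set
\[
M=\|v\|_+=\|\mathbf v\|,\qquad E=\|Pv\|_- .
\]
We write $\preceq$ for an inequality that holds for large $\tau$ up to an additive error $O(e^{-c\tau})$, $c>0$. This error may depend on $w$, $\varrho$ and $\delta$.

We have $\|e^{\tau\psi}g\|_+=O(\tau)$. By the Gaussian decay of the kernel of $e^{\eps\partial_t^2/(2\tau)}$, the difference $Qg-v$ and its time derivatives are exponentially small in $H^1$, even with polynomial weights. The symbol of this operator is exponentially small at time frequencies larger than $\delta\tau$. Thus, for each fixed $\delta\in(0,1]$,
\begin{equation}\label{eq:dt}
\|\partial_tv\|_+\preceq\delta\tau M .
\end{equation}

Let $h_\tau$ be a mollification of $h$ at scale $1/\tau$. Put $a=e^{2(h-h_\tau)}-1$ and $\omega(x)=\osc_{B(x,1/\tau)}h$. Then $|a|\leq C\omega$ and $|\nabla h_\tau|\leq C\tau\omega$. We have
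\[
e^{-2h_\tau}\sum_jm_j\partial_j(e^{2h}\partial_jg)=\sum_jm_j\partial_j^2g+\sum_jm_j\partial_j(a\,\partial_jg)+2(1+a)\nabla_xh_\tau\cdot\nabla_xg .
\]
By the equation for $w$, the left side has the form $f_0+\dv f_1$, where $f_0,f_1$ are $O(\tau)$ in $L^2$. They are supported in $\operatorname{supp}w\cap\operatorname{supp}\nabla\chi$, where $\psi\leq-R^2/32$. The image of the left side under $Q$ is therefore exponentially small in $\|\cdot\|_-$. The operator $Q$ commutes with functions of $x$, and $|D_jv|\leq C|\mathbf v|$. Since $\|\cdot\|_-\leq\tau^{-1}\|\cdot\|$, we obtain
\begin{equation}\label{eq:E}
E\preceq C\|\omega\mathbf v\| .
\end{equation}

\smallskip\noindent\textit{Step 3: a bound for $M$.}
For $K\geq1$, let $J$ be convolution in $X$ with a fixed smooth, even, compactly supported probability density, rescaled to width $1/(K\tau)$. Every second-order term of $\sum_j\partial_j^2-P$ contains $\partial_t$. By \eqref{eq:dt}, $\sum_j\partial_j^2v=Pv+f_2$ with $\|f_2\|\preceq C\tau M$. At frequency $\zeta$, the symbol of $1-J$ is at most $C\min(1,|\zeta|^2/(K\tau)^2)$ in modulus. Plancherel's theorem gives
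\begin{equation}\label{eq:high}
\|(1-J^2)v\|_+\leq2\|(1-J)v\|_+\preceq C(E+M/K).
\end{equation}

Since $\psi_j$ is affine, $[D_j,J]=-\tau[\psi_j,J]$ is convolution with a kernel of $L^1$ norm at most $C$. Hence $\|[P,J]v\|\leq CM$. Also $\|JPv\|\leq CK\tau E$. Applying \eqref{eq:carl} to $Jv$ and using \eqref{eq:dt}, we get
\begin{equation}\label{eq:low}
\tau^{3/2}\|Jv\|+\tau\|\cT Jv\|\preceq C\big(K\tau E+M+\delta\tau^{1/2}M\big).
\end{equation}
As $\|J^2v\|_+\leq CK\tau\|Jv\|$, the last two estimates imply
\[
M\preceq CK^2\tau^{1/2}E+C\big(K^{-1}+K\tau^{-1/2}+K\delta\big)M .
\]
Choosing first $K$ large and then $\delta$ small, and using \eqref{eq:E}, we arrive at
\begin{equation}\label{eq:M}
M\preceq C_0\,\tau^{1/2}\|\omega\mathbf v\|,
\end{equation}
with $C_0$ independent of $\varrho$.

\smallskip\noindent\textit{Step 4: averaging along $\cT$.}
The bound $\sup\omega=O(\tau^{-9/20})$ from \eqref{eq:holder} is too weak to absorb the right side of \eqref{eq:M}. We use instead that $\mathbf v$ varies slowly along $\cT$.

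By \eqref{eq:E}, $E\preceq O(\tau^{-9/20})M$. Use \eqref{eq:high} and \eqref{eq:low} again, now with $K=\tau^{1/16}$ and $\delta=1$, and put $\mathbf f=J^2\mathbf v$. Since $9/20+1/16>1/2$,
\begin{equation}\label{eq:av1}
\|\omega(\mathbf v-\mathbf f)\|\preceq o(\tau^{-1/2})M .
\end{equation}
Each component of $\mathbf f$ is $k*Jv$, where $k$ is $\tau$ times the kernel of $J$ or a derivative of that kernel. If $\mathsf AX$ is the linear part of the coefficients of $\cT$, the commutator of $\cT$ with $k*$ is convolution with $\dv(k\,\mathsf AX)$. Both kernels have $L^1$ norm at most $CK\tau$. So \eqref{eq:low} gives
\[
\|\cT\mathbf f\|\leq CK\tau\big(\|\cT Jv\|+\|Jv\|\big)\preceq O(K^2\tau^{11/20})M=O(\tau^{27/40})M .
\]

Let $\gamma_s$ be the flow of $\cT$, and let $\ell=\tau^{-4/5}$. For $0\leq s\leq\ell$ its Jacobian is $1+o(1)$, and
\begin{equation}\label{eq:av2}
\|\omega\,(\mathbf f-\mathbf f\circ\gamma_s)\|\leq2\ell\,\sup\omega\,\|\cT\mathbf f\|\preceq O(\tau^{-23/40})M .
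\end{equation}
For $X\in B_{4R}$, the spatial part of $\gamma_{-s}X$ is $x-s\nabla_x\psi(X)+O(\ell^2)$, and $\ell^2=o(1/\tau)$. Thus $\omega(\gamma_{-s}X)$ is at most the oscillation of $h$ on the ball of radius $2/\tau$ around $x-s\nabla_x\psi(X)$. In the original coordinates these balls have radius $2\varrho/\tau$. Their centres trace a segment of length at least $\varrho\ell/2$, which exceeds $(2\varrho/\tau)^{9/10}$ for large $\tau$. By \eqref{eq:seminorm},
\[
\frac1\ell\int_0^\ell\|\omega\,(\mathbf f\circ\gamma_s)\|^2ds\leq2\int|\mathbf f(X)|^2\,\frac1\ell\int_0^\ell\omega(\gamma_{-s}X)^2\,ds\,dX\leq\frac{4\varrho[h]^2}{\tau}M^2 .
\]
Together with \eqref{eq:av1} and \eqref{eq:av2}, this gives
\[
\|\omega\mathbf v\|\preceq\big(2[h]\varrho^{1/2}+o(1)\big)\tau^{-1/2}M .
\]
Fix $\varrho$ with $2C_0[h]\varrho^{1/2}\leq1/2$. Then \eqref{eq:M} yields $\|Qg\|=O(e^{-c\tau})$ for some $c>0$.

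\smallskip\noindent\textit{Step 5: conclusion.}
We finish as in \cite{Tat,Hor}. Let $\varphi$ have a smooth, compactly supported Fourier transform. Then
\[
\int e^{\tau(\psi+c)}g\varphi\,dX=e^{c\tau}\ip{Qg}{e^{-\eps\partial_t^2/(2\tau)}\varphi}
\]
stays bounded as $\tau\to\infty$. Apply Lemma~\ref{le:pw} to the image of $g\varphi\,dX$ under $\psi+c$. It gives $\int_{\{\psi>-c\}}g\varphi=0$. Such functions $\varphi$ are dense in $L^2$, so $g=0$ on $\{\psi>-c\}$, which is a neighbourhood of the origin. \qed

\subsection{Proof of Proposition~\ref{pr:spec}}\label{ap:spec}

Let $\cG$ consist of the functions $\cos(2\pi n\cdot x)$ and $\sin(2\pi n\cdot x)$, $n\in\bZ^d$, other than zero. Let $\cG_{k,m}$ be the subset with $|n|_\infty\leq k^m$; it has $O(k^{3m})$ elements. Fix $g\in\cG$ and condition on the component of $\xi$ orthogonal to $g$. By \eqref{eq:shift}, the Hamiltonian becomes $H_0+zg$, where $H_0$ is fixed and $z$ is Gaussian with density at most $1/|b|$. Primes will denote derivatives in $z$.

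We use the following consequence of approximation by Fej\'er means.
\begin{itemize}
\item[(F)] Let $\kappa>0$. If $\|f_k\|_{C^\kappa}$ and $1/\sup|f_k|$ grow at most polynomially in $k$, then there is an integer $m$ such that, for all large $k$, $|\ip{g}{f_k}|\geq k^{-m}$ for some $g\in\cG_{k,m}$.
\end{itemize}

\smallskip\noindent\textit{Step 1: spectral gaps.}
Put $\Delta_k=\lambda_k-\lambda_{k+1}$, $g_{ij}=\ip{g\phi_i}{\phi_j}$ and $f_k=(\phi_k+\mathrm i\phi_{k+1})^2$. By Rellich's theorem \cite[Theorem~VII.3.9]{Kato}, $H_0+zg$ has an orthonormal eigenbasis and eigenvalues that are analytic in $z$. Outside a countable set of $z$, two branches that meet coincide identically. At such $z$, the compression of $g$ to each eigenspace is scalar, and $\lambda_i'=g_{ii}$.

The sum $S_k=\lambda_1+\dots+\lambda_k$ is convex in $z$ by Ky Fan's principle, and it is $k$-Lipschitz. So $S_k''$ is a positive measure of mass at most $2k$. Where $\Delta_k>0$,
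\[
S_k''=2\sum_{i\leq k<j}\frac{g_{ij}^2}{\lambda_i-\lambda_j}\geq\frac{2g_{k,k+1}^2}{\Delta_k}.
\]
Almost everywhere on $\{\Delta_k=0\}$ we have $g_{k,k+1}=0$. Hence $\int_{\{\Delta_k<\eps\}}4g_{k,k+1}^2\,dz\leq4k\eps$.

Next, $\Delta_k=2S_k-S_{k-1}-S_{k+1}$. Thus $\Delta_k'$ has total variation at most $8k$, and $|\Delta_k'|\leq2$. Integration by parts gives
\[
\int_{\{\Delta_k<\eps\}}(\Delta_k')^2dz=\int\big(\min(\Delta_k,\eps)\big)'\Delta_k'\,dz\leq(8k+4)\eps .
\]
Since $|\ip{g}{f_k}|^2=(\Delta_k')^2+4g_{k,k+1}^2$ almost everywhere, we conclude that
\begin{equation}\label{eq:gap}
\bE\big[1_{\{\Delta_k<\eps\}}|\ip{g}{f_k}|^2\big]\leq16k\eps/|b| .
\end{equation}

Now $\int|f_k|=2$, so $\ip{g}{f_k}\neq0$ for some $g\in\cG$. Letting $\eps\to0$ in \eqref{eq:gap} shows that the spectrum is almost surely simple. For each $m$, consider the event that $\Delta_k<k^{-5m-3}$ and $|\ip{g}{f_k}|\geq k^{-m}$ for some $g\in\cG_{k,m}$. By \eqref{eq:gap} it has probability $O(k^{-2})$. By (E1) and (E2), (F) applies to $f_k$. The Borel--Cantelli lemma, used for all $m$, shows that almost surely $1/\Delta_k$ grows at most polynomially.

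\smallskip\noindent\textit{Step 2: the coefficients do not vanish.}
Where $\lambda_k$ is simple, $\phi_k$ is differentiable in $z$ in the graph norm, hence in $C(\bT^d)$. The perturbation formula gives
\[
\mu_k'=\ip{g}{\phi_kG_k},\qquad G_k=\sum_{j\neq k}\frac{\mu_j\phi_j}{\lambda_k-\lambda_j},\qquad(\lambda_k-H)G_k=\mu-\mu_k\phi_k .
\]
By (E1) and duality, $G_k\in L^2$. Under (B) it is continuous. Under (A) it is continuous away from the source, as one sees by mollifying $\mu$ and using the interior estimate in (E1).

The zeros of $\mu_k$ at which $\mu_k'\neq0$ form a countable set of $z$. So, almost surely, $\mu_k=0$ implies $\ip{g}{\phi_kG_k}=0$ for all $g\in\cG$, that is, $\phi_kG_k=0$. By Corollary~\ref{co:cone}, $\{\phi_k\neq0\}$ is dense, and hence $G_k=0$. But then all $\mu_j$ vanish, whereas $\mu_1>0$. Thus $\mu_k\neq0$ almost surely.

\smallskip\noindent\textit{Step 3: the lower bound under (B).}
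Identify $\mu$ with its density. Since $\sup|\phi_k|$ grows at most polynomially, we need only consider indices with $|\mu_k|\sup|\phi_k|\leq\frac12\min\mu$. We claim that (F) applies to $\phi_kG_k$ along these indices.

The H\"older norms grow at most polynomially, by (E1) and Step~1. Since $\sup|\phi_k|\geq1$, we have $|\phi_k|\geq1/2$ on a ball $B$ whose radius $r$ is at least a negative power of $k$. Let $w=e^{-h}G_k$ and $s=\sup_B|w|$. Then
\[
L_hw=(\lambda_k-\lambda)w-e^{-h}(\mu-\mu_k\phi_k).
\]
There are positive random constants $c,C$, independent of $k$, such that either $s(\lambda-\lambda_k)\geq c$, or $-C\leq L_hw\leq-c$ on $B$. In the second case, test the equation with a cutoff supported in the concentric ball of radius $r/2$. Caccioppoli's inequality gives $r^d\leq C'r^{d-1}(s/r+\sqrt s)$, so $s\geq c'r^2$. In both cases $1/s$ grows at most polynomially, which proves the claim.

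For $\eta\in(0,1)$ and $g\in\cG$, let $\mathcal E(k,g,\eta,\eps)$ be the event
\[
\min_{j\neq k}|\lambda_j-\lambda_k|\geq\eta,\qquad|\ip{g}{\phi_kG_k}|\geq\eta,\qquad|\mu_k|\leq\eps .
\]
If it occurs at $z_0$, then $\lambda_k$ stays $\eta/2$-isolated for $|z-z_0|\leq\eta/4$. There $|\mu_k''|\leq\|\mu\|\|\phi_k''\|\leq C\eta^{-2}$, with $C$ deterministic. Hence $|\mu_k'|\geq\eta/2$ for $|z-z_0|\leq c\eta^3$, with $c$ deterministic. The event therefore occupies measure at most $4\eps/\eta$ in any interval of length $c\eta^3$, and its probability is at most $C\eps\eta^{-4}$.

Take $\eta=k^{-m}$ and $\eps=k^{-7m-2}$, and sum over $g\in\cG_{k,m}$. The total is $O(k^{-2})$. Almost surely, for every $m$, only finitely many of these events occur. By Step~1 and (F), there is an $m$ such that, for all large $k$ under consideration, the first two conditions hold with some $g\in\cG_{k,m}$. So the third fails, and $|\mu_k|>k^{-7m-2}$. \qed

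\subsection{Proof of Lemma~\ref{le:noise}}\label{ap:noise}

Put
\[
D_r(\xi)=\int g(x)\Lambda_{B(x,r)}(H(\xi))\,dx-b\ip{\xi}{g}.
\]
We first show that almost surely, for every $R$,
\begin{equation}\label{eq:flat}
\sup_{\|f\|\leq R}|D_r(\xi+f)-D_r(\xi)|\to0\qquad\text{as }r\to0 .
\end{equation}
By \eqref{eq:shift}, we must compare $H+bf$ with $H$ on $B=B(x,r)$. Rescale $B$ to the unit ball, which multiplies eigenvalues by $r^2$. The weight becomes $e^{2(h(x+r\,\cdot)-h(x))}$ and tends to one, uniformly in $x$. So the first Dirichlet spectral gap stays bounded below. Since $H^1\subset L^4$, the squared normalized ground state converges in $L^2$ to that of the Dirichlet Laplacian, which we call $\vartheta$.

The perturbation becomes $br^2f(x+r\,\cdot)$. Its $L^2$ norm is $|b|r^\alpha\|f\|_{L^2(B)}$, and this controls its norm as a form on $H^1$. First-order perturbation theory for a simple eigenvalue gives
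\[
\Lambda_B(H+bf)-\Lambda_B(H)=b\int f(x+rz)\vartheta(z)\,dz+o(1)\,r^{-d/2}\|f\|_{L^2(B)}+O\big(r^{2-d}\|f\|_{L^2(B)}^2\big),
\]
uniformly in $x$ and in $\|f\|\leq R$. Multiply by $g(x)$ and integrate. Since $\int\|f\|^2_{L^2(B(x,r))}dx=Cr^d\|f\|^2$, the errors contribute $o(1)R+O(r^2R^2)$. The main term is $b\ip{f}{g_r}$, where $g_r$ is a mollification of $g$ and tends to $g$ in $L^2$. This proves \eqref{eq:flat}.

Let $m_r$ be a median of $D_r$. By Theorem~\ref{th:gauss}, with probability at least $1-2e^{-R^2/2}$, the noise lies within $L^2$ distance $R$ of both $\{D_r\leq m_r\}$ and $\{D_r\geq m_r\}$. On this event $|D_r(\xi)-m_r|$ is bounded by the supremum in \eqref{eq:flat}. Letting $r\to0$ and then $R\to\infty$ proves the lemma. \qed

\subsection{Auxiliary results}\label{ap:aux}

The following theorem is all that we use from the theory of singular equations. For $d=2$ see \cite{GIP,Hai}, and for $d=3$ see \cite{HP,HL}. The expansion \eqref{eq:expansion} consists of the first terms of the local expansion by which the solution is constructed there. For $d=1$, both statements follow from the substitution $v=e^{bZ}\wt v$ and classical parabolic regularity.

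\begin{theorem}\label{th:known}
Let $d\leq3$ and $b\in\bR$, and let $Z$ be the mean-zero solution of $-\Delta Z=\xi-\ip{\xi}{1}$ on $\bT^d$. There are constants $c_\eps=c_\eps(b)$, equal to zero if $d=1$, such that the solutions of
\[
\partial_sv_\eps=\Delta v_\eps+(b\xi_\eps-c_\eps)v_\eps,\qquad v_\eps(0)=1,
\]
converge in probability, uniformly on $[0,1]\times\bT^d$, to a function $v$. For some $\eta>0$, almost surely there are affine functions $\ell_x$ such that, uniformly in $|y-x|\leq1/4$,
\begin{equation}\label{eq:expansion}
v(1,y)=\ell_x(y)+b\,v(1,x)Z(y)+O(|y-x|^{\alpha+\eta}).
\end{equation}
\end{theorem}

\begin{theorem}[Gaussian isoperimetry {\cite[Chapter~4]{Bog}}]\label{th:gauss}
Let $Y$ be a centred Gaussian element of a separable Banach space, and let $\mathcal B$ be the unit ball of its Cameron--Martin space. If $Y\in A$ with probability at least $1/2$ for a Borel set $A$, then $Y\in A+R\mathcal B$ with probability at least $1-e^{-R^2/2}$. If $F$ is a continuous seminorm, then $F(Y)>\bE F(Y)+R\sup_{\mathcal B}F$ with probability at most $e^{-R^2/2}$.
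\end{theorem}

\begin{lemma}\label{le:pw}
Let $\pi$ be a compactly supported finite complex measure on $\bR$. If $\int e^{\tau y}\pi(dy)$ is bounded for $\tau\geq0$, then $\pi$ is supported in $(-\infty,0]$.
\end{lemma}

\begin{proof}
The transform is entire of exponential type, and it is bounded on the imaginary axis and on the positive real axis. By the Phragm\'en--Lindel\"of principle in the two quadrants, it is bounded on the right half-plane. The Paley--Wiener theorem gives the claim.
\end{proof}

\end{document}
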